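# Semi-Supervised Logistic Regression That Is Safe in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabelled data can make a classifier worse. For logistic regression, no semi-supervised method can improve the loss while excluding this on every data set. Whether it can be excluded *in expectation* was left open, and the known guarantees of that kind are asymptotic. We construct a linear classifier whose expected loss on the labelled and unlabelled objects is at most that of supervised logistic regression, for *every* distribution and *every* sample size. The inequality is strict whenever the features have a density in three or more dimensions and there are at least two objects of each kind. Under mild conditions, the classifier also removes, to first order, all estimation error that is due to misspecification. For the support vector machine, the corresponding strict guarantee is impossible.

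**Keywords:** Semi-Supervised Learning · Safety · Logistic Regression

## 1 Introduction

A semi-supervised learner receives unlabelled objects in addition to a labelled sample. It is called *safe* if it does no worse than the supervised learner that ignores them. Krijthe and Loog [13] proved that, for decreasing convex losses such as the logistic and hinge losses, a method that is safe on every data set can never improve on the supervised solution. They closed by raising the possibility of improvement in expectation. Several methods reduce the asymptotic variance of logistic regression [2, 11, 20], but this does not exclude a deterioration at any given sample size.

We answer the question affirmatively for logistic regression, under the criterion of [13]. Our estimator is safe in expectation at all sample sizes, without any assumption on the distribution. For continuous features in three or more dimensions it is *strictly* better, however the labels depend on the features. Safety also costs nothing to first order, since the estimator attains the same asymptotic gain as the efficient methods. We know of no earlier finite-sample, distribution-free guarantee of this kind for a decreasing loss.

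## 2 Reconciled Estimator

Consider $N=L+U$ objects with features $x_j\in\mathbb R^d$ and labels $y_j\in\{0,1\}$, where $L,U\ge1$. The learner sees all features, and the labels on a set $I$ of $L$ objects. Fix $\lambda>0$. For $S\subseteq\{1,\dots,N\}$, let

$$F_S(w)=\sum_{j\in S}\Big[\log\big(1+e^{w^\top x_j}\big)-y_jw^\top x_j\Big]+\frac\lambda2\|w\|^2,\qquad w_S=\arg\min_wF_S(w).$$

The supervised solution is $w_I$. Write $F$ for the objective on all $N$ objects. Following [13], we evaluate a classifier $w$ by its *contrast*

$$D(w)=F(w)-F(w_I).$$

We use two expectations. Under $\mathbb E_I$, all features and labels are fixed, and we average over a uniformly random $I$ and over the learner's own randomization. Under $\mathbb E$, the objects are in addition drawn i.i.d. from a distribution $P$. This is the usual sampling model, because the learner may shuffle its data.

Let $\sigma(t)=1/(1+e^{-t})$. The labels enter the gradient through a single vector [17]:

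$$\nabla F(w)=\Psi(w)-V,\qquad \Psi(w)=\lambda w+\sum_{j=1}^N\sigma(w^\top x_j)x_j,\qquad V=\sum_{j=1}^Ny_jx_j .$$

Since $\nabla F_I(w_I)=0$, the supervised solution implicitly estimates $V$ by

$$M_I:=\Psi(w_I)=\sum_{j\in I}y_jx_j+\sum_{j\notin I}\sigma(w_I^\top x_j)x_j. \tag{1}$$

Put $\beta=\lambda+\frac14\|\sum_jx_jx_j^\top\|_{\rm op}$. The function $F$ is convex and $\beta$-smooth, so

$$u^\top(M_I-V)\ \le\ D(w_I+u)\ \le\ u^\top(M_I-V)+\tfrac\beta2\|u\|^2. \tag{2}$$

Moreover, $\|\sum_jt_jx_j\|^2\le4N\beta$ whenever all $|t_j|\le1$. Together with (1) and (2), this gives

$$|D(w_I+u)|\le6N\qquad\text{if }\ \beta\|u\|^2\le4N. \tag{3}$$

Our estimators only take such steps, so their expected contrasts exist without moment assumptions.

Now take a labelled set $T$ of size $L-1$ and an object $i\notin T$. Giving $i$ the label $0$ or $1$ yields two possible values of $M_{T\cup\{i\}}$. Let $C_{T,i}$ be the line segment joining them. If (1) were a posterior mean of $V$ under some prior on labellings, all $U+1$ segments would contain the posterior mean given the labels on $T$. When they have no common point, their disagreement can be turned into a gain.

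Let $c_T$ be the minimizer of $\sum_{i\notin T}\operatorname{dist}(c,C_{T,i})^2$ of smallest norm. Let $v_{T,i}$ be the vector from $c_T$ to its projection on $C_{T,i}$. These quantities use no labels outside $T$. Define the *reconciliation step* and the *disagreement* by

$$u^{\rm R}=-\frac1{\beta L}\sum_{i\in I}v_{I\setminus\{i\},\,i},\qquad g_I=\frac1{L(U+1)}\sum_{\substack{T\subset I\\|T|=L-1}}\ \sum_{i\notin T}\|v_{T,i}\|^2 .$$

The first-order condition for $c_T$ is $\sum_{i\notin T}v_{T,i}=0$, so $c_T$ is the mean of its projections. Hence $c_T$ and its projections lie in the convex set $\{\sum_jt_jx_j:t\in[0,1]^N\}$, and $\beta\|u^{\rm R}\|^2\le4N$.

**Lemma 1.** *For all features and all labels,*

$$\mathbb E_I\,D(w_I+u^{\rm R})\ \le\ -\frac{\mathbb E_I\,g_I}{2\beta}.$$

*Proof.* Draw $i$ uniformly from $I$ and set $T=I\setminus\{i\}$. Then $T$ is uniform, and given $T$, the object $i$ is uniform outside $T$. In particular, $\mathbb E_I\|v_{T,i}\|^2=\mathbb E_Ig_I$. By (2) and Jensen's inequality,

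$$\beta\,\mathbb E_ID(w_I+u^{\rm R})\le-\mathbb E_I\big[v_{T,i}^\top(M_I-V)\big]+\tfrac12\,\mathbb E_I\|v_{T,i}\|^2.$$

The vectors $v_{T,i}$ sum to zero over $i$, so the unknown $V$ may be replaced by $c_T$. Whatever the true label of $i$, the point $M_I$ lies on $C_{T,i}$. The projection inequality therefore gives $v_{T,i}^\top(M_I-c_T)\ge\|v_{T,i}\|^2$. ∎

If two segments belonging to some $T\subset I$ are at distance $\varepsilon$, then $\|v_{T,i}\|+\|v_{T,j}\|\ge\varepsilon$ for the corresponding $i,j$. Consequently,

$$g_I\ge\varepsilon^2/(2N^2). \tag{4}$$

The next lemma shows that the segments almost never meet.

**Lemma 2.** *Let $d\ge3$ and $L,U\ge2$. For Lebesgue-almost every $(x_1,\dots,x_N)$, we have $g_I>0$ for all $I$ and all labels.*

*Proof.* Fix $T$, its labels, and distinct $i,j\notin T$. By the implicit function theorem, the four endpoints of $C_{T,i}$ and $C_{T,j}$ are real-analytic functions of the features. So is the Gram determinant that tests their affine independence. A nonzero analytic function vanishes only on a null set, and there are finitely many choices of $T$ and its labels. By (4), it suffices to find one configuration in which the two segments lie on skew lines.

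Choose $t\in T$ and $k\notin T\cup\{i,j\}$. Set

$$x_t=(2y_t-1)e_1,\qquad x_i=e_1,\qquad x_j=e_2,\qquad x_k=e_1+qe_2+e_3,$$

and set all other features to zero. Adding $i$ to $T$ gives the fit $0$ for label $0$, and $\theta_1e_1$ for label $1$. Adding $j$ gives the fits $\theta_2(e_1\mp e_2)$. Here $\theta_1,\theta_2>0$ do not depend on $q$.

Subtract $y_tx_t$ from (1) and use coordinates in the basis $(x_i,x_j,x_k)$. The endpoints are

$$\begin{aligned}
C_{T,i}:&\quad\big(0,\tfrac12,\tfrac12\big),\quad\big(1,\tfrac12,\sigma(\theta_1)\big),\\
C_{T,j}:&\quad\big(\sigma(\theta_2),0,\sigma(\theta_2-q\theta_2)\big),\quad\big(\sigma(\theta_2),1,\sigma(\theta_2+q\theta_2)\big).
\end{aligned}$$

In the first two coordinates, the lines cross only at $(\sigma(\theta_2),\frac12)$. There, the third coordinate of the first line is $\frac12+\sigma(\theta_2)(\sigma(\theta_1)-\frac12)>\frac12$. That of the second tends to $\frac12$ as $q\to\infty$. The lines are therefore skew for large $q$. ∎

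## 3 Corrected Estimator

Lemmas 1 and 2 already give strict improvement in expectation, although the gain may be very small. We now use that gain to pay for the rare failures of a much larger correction.

Draw a uniformly random *pilot set* $J\subseteq I$ of size $m=\lceil L^{1/3}\rceil$. Let $h=\lceil\log N\rceil$. Partition $\mathbb R^d$ into $K=(2h^2)^d+1$ cells: cubes of side $1/h$ tiling $[-h,h)^d$, and the remainder. Let $\hat\eta(x)$ be the mean pilot label in the cell of $x$, or $0$ if that cell contains no pilot object. Define

$$r_j=\hat\eta(x_j)-\sigma(w_J^\top x_j),\qquad \xi_j=1-\tfrac NL\mathbf 1\{j\in I\},\qquad u^{\rm C}=\nabla^2F(w_J)^{-1}\sum_{j=1}^N\xi_jr_jx_j .$$

The Hessian of $F$ involves no labels, so the learner can compute this *correction step*. It is taken only if two tests are passed.

**First test.** Let $s=\lceil2\sqrt L\rceil$ and $b=\lceil\log_2(24N^{10})\rceil$. Consider the condition

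$$g_{I'}\ge\beta N^{-8}\quad\text{for every $L$-set $I'$ with $|I'\setminus I|\le bs$ and every labelling of $I'\setminus I$.} \tag{5}$$

Set $\chi=1$ if (5) holds and $\beta\|u^{\rm C}\|^2\le4N$. Otherwise set $\chi=0$.

**Second test.** Let $\mathcal Y(J)$ consist of the labellings $y'\in\{0,1\}^N$ that agree with $y$ on $J$ and satisfy, for every cell $\Pi$,

$$\Big|\frac1m\sum_{j\in J}y_j\mathbf 1_\Pi(x_j)-\frac1N\sum_{j=1}^Ny'_j\mathbf 1_\Pi(x_j)\Big|\le\tau:=\sqrt{\frac{\log(96KN^{10})}{2m}} .$$

Let $\delta(y',J)$ be the value that $\mathbb E_I[\chi D(w_I+u^{\rm C})\mid J]$ would have if $y'$ were the true labelling. Set $\omega=1$ if $\delta(y',J)\le0$ for all $y'\in\mathcal Y(J)$, and $\omega=0$ otherwise. This test uses no observed labels outside $J$.

The final estimator is

$$\hat w=w_I+\tfrac1N\,u^{\rm R}+\big(1-\tfrac1N\big)\,\omega\chi\,u^{\rm C}. \tag{6}$$

For some labellings, condition (5) is almost never met, and little gain is guaranteed. We must show that the correction is then used more rarely still. For a family $A$ of $L$-sets, let $A^t$ consist of all $L$-sets $I'$ with $|I'\setminus I|\le t$ for some $I\in A$. Write $\mathbb P_I$ for the probability corresponding to $\mathbb E_I$.

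**Lemma 3.** *For every $A$, we have $\mathbb P_I(A^{bs})\ge\min\{\frac12,\,2^b\,\mathbb P_I(A)\}$.*

*Proof.* Obtain $I'$ from $I$ by exchanging a uniform member with a uniform non-member. This Markov chain has spectral gap $N/(LU)$ [6]. That is, every function $f$ satisfies

$$\operatorname{Var}f(I)\le\frac{LU}{2N}\,\mathbb E_I\big(f(I)-f(I')\big)^2.$$

For nonempty $A$, take $f(I)=\big(1-\min_{S\in A}|I\setminus S|/s\big)_+$ and $p=\mathbb P_I(A^s)$. One exchange changes $f$ by at most $1/s$, and $f$ vanishes outside $A^s$. The right-hand side is thus at most $Lp/s^2\le p/4$.

If $p\le\frac12$, Cauchy–Schwarz gives $\operatorname{Var}f\ge\frac12\mathbb E_If^2\ge\frac12\mathbb P_I(A)$. Hence $p\ge\min\{\frac12,2\mathbb P_I(A)\}$. Apply this $b$ times. ∎

**Lemma 4.** *For all features and all labels,*

$$\mathbb E_ID(\hat w)\le-\frac{\mathbb E_Ig_I}{4N\beta}.$$

*Proof.* By convexity,

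$$\mathbb E_ID(\hat w)\le\tfrac1N\,\mathbb E_ID(w_I+u^{\rm R})+\big(1-\tfrac1N\big)\,\mathbb E_I\big[\omega\,\delta(y,J)\big]. \tag{7}$$

We bound the last expectation in two ways.

The pilot is a uniform $m$-subset of all objects. By Hoeffding's inequality for sampling without replacement [10], a mean of $m$ draws from numbers in $[0,1]$ deviates from its expectation by more than $\tau$ with probability at most $2e^{-2m\tau^2}$. Thus $\mathbb P_I(y\notin\mathcal Y(J))\le1/(48N^{10})$. If $y\in\mathcal Y(J)$, then $\omega\,\delta(y,J)\le0$. By (3),

$$\mathbb E_I\big[\omega\,\delta(y,J)\big]_+\le N^{-9}/8, \tag{8}$$

where the positive part is taken inside the expectation.

Next, let $A$ be the family of sets $I$ that satisfy (5) under the true labels. Since $\chi=0$ outside $A$, (3) also gives $\mathbb E_I[\omega\,\delta(y,J)]\le6N\,\mathbb P_I(A)$.

Every $I'\in A^{bs}$ has $g_{I'}\ge\beta N^{-8}$. Lemma 3 therefore yields

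$$\frac{\mathbb E_Ig_I}{4N\beta}\ \ge\ \frac{\mathbb P_I(A^{bs})}{4N^9}\ \ge\ \min\Big\{\frac{N^{-9}}8,\ 6N\,\mathbb P_I(A)\Big\}.$$

So the second term of (7) is at most $\mathbb E_Ig_I/(4N\beta)$. By Lemma 1, the first is at most $-\mathbb E_Ig_I/(2N\beta)$. ∎

It remains to show that the tests are passed on large samples. For this part only, we use the following condition on $(X,Y)\sim P$ and the sample sizes.

**Condition (A).** The dimension is $d\ge3$, the vector $X$ has a density and bounded support, and the expected logistic loss has a minimizer $w_*\ne0$. Furthermore, $L\to\infty$ and $U/L\to\kappa\in(0,\infty)$.

Under (A), the matrix $H=\mathbb E[\sigma'(w_*^\top X)XX^\top]$ is positive definite. In the asymptotic arguments, all features lie in the support of $X$, and convergence of distributions is weak convergence. If the empirical distributions of growing labelled sets converge to $P$, their fits converge to $w_*$. Indeed, their normalized objectives are convex and converge pointwise to the strictly convex expected loss.

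**Lemma 5.** *Assume (A). Consider any deterministic sequence of data sets in which the empirical distribution of all features converges to that of $X$, and the empirical distribution of the labelled set $I$ converges to $P$. Then $\liminf N^6g_I>0$.*

*Proof.* Let $\psi_z(w)=\sigma(w^\top z)z$, $G(w)=\mathbb E\,\psi_X(w)$ and $\mu_*=G(w_*)=\mathbb E[YX]$. The Jacobian of $G$ at $w_*$ is $H$, so $G$ has a smooth inverse near $\mu_*$.

*Choice of four points.* The second derivative of $\mu\mapsto\sigma(z^\top G^{-1}(\mu))$ at $\mu_*$ in direction $x$ is

$$f_z(x)=\sigma''(z^\top w_*)\,(z^\top H^{-1}x)^2+\sigma'(z^\top w_*)\,z^\top\Lambda[x],$$

where $\Lambda[x]$ is the corresponding second derivative of $G^{-1}$. Put

$$\varphi_z=\sigma'(w_*^\top x)f_z(x)-\sigma'(w_*^\top\tilde x)f_z(\tilde x),\qquad\Omega(x,\tilde x,z,z')=x\wedge\tilde x\wedge(\varphi_zz-\varphi_{z'}z').$$

The analytic function $\Omega$ is not identically zero. Suppose it were, and set $z'=0$. Linearly independent triples are dense when $d\ge3$, so $\varphi_z\equiv0$. Setting $\tilde x=0$ gives $f_z(x)\equiv0$. The term linear in $z$ then gives $\Lambda\equiv0$. Hence $\sigma''(z^\top w_*)\equiv0$, which contradicts $w_*\ne0$.

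Since $X$ has a density, we can fix $x,\tilde x,z,z'$ in its support with $\Omega\ne0$. The empirical distribution of the unlabelled features also converges to that of $X$. We can therefore choose $i,j\notin I$ and $k,k'\in I$ with

$$(x_i,x_j,x_k,x_{k'})\to(x,\tilde x,z,z').$$

Let $T=I\setminus\{k\}$, $T'=I\setminus\{k'\}$ and $n=L-1$. Suppose the lemma fails. By (4), along a subsequence, both $\operatorname{dist}(C_{T,i},C_{T,j})$ and $\operatorname{dist}(C_{T',i},C_{T',j})$ are $o(n^{-2})$.

*Expansion of the segments.* Define

$$G_T(w)=\frac1n\Big(\lambda w+\sum_{t\in T}\psi_{x_t}(w)\Big),\qquad\mu_T=\frac1n\sum_{t\in T}y_tx_t,\qquad R_T=\frac\Psi N\circ G_T^{-1}.$$

The map $G_T$ is invertible, being the gradient of a strongly convex function. Both $G_T$ and $\Psi/N$ converge to $G$ locally uniformly, together with all derivatives. Hence $R_T$ converges to the identity in the same sense near $\mu_*$, and $\mu_T\to\mu_*$. Let $B$ be the Jacobian of $R_T$ at $\mu_T$, and $Q[x]$ its second derivative there in direction $x$. Then $B\to\mathrm{Id}$ and $Q\to0$.

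Let $w_a$ be the fit when $i$ is added to $T$ with label $a$. It satisfies $G_T(w_a)=\mu_T+\rho_ax_i/n$, where $\rho_a=a-\sigma(w_a^\top x_i)$. An equation of the same form holds for $w_I$, so $w_a-w_I=O(1/n)$. Thus

$$-\rho_0\rho_1=\alpha_i+O(1/n),\qquad\text{where }\alpha_i=\sigma'(w_I^\top x_i).$$

Apply the change of coordinates $M\mapsto n(M/N-R_T(\mu_T))$, which does not increase distances. The third derivatives of $R_T$ tend to zero, so the endpoints of $C_{T,i}$ become

$$\rho_aBx_i+\frac{\rho_a^2}{2n}Q[x_i]+o(n^{-2}).$$

A general point of the segment is then, for some $\rho\in[\rho_0,\rho_1]$,

$$\rho Bx_i+\frac{(\rho_0+\rho_1)\rho-\rho_0\rho_1}{2n}\,Q[x_i]+o(n^{-2}). \tag{9}$$

The same holds for $j$. Let $\rho,\tilde\rho$ be the parameters of a closest pair of points on the two segments. Since $Q\to0$, we have $\rho Bx_i-\tilde\rho Bx_j=o(1/n)$. The vectors $x,\tilde x$ are linearly independent, so $\rho,\tilde\rho=o(1/n)$. Substituting this back into (9) gives

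$$\alpha_iQ[x_i]-\alpha_jQ[x_j]=B\zeta+o(1/n),\qquad\zeta\in\operatorname{span}(x_i,x_j),\quad\zeta\to0. \tag{10}$$

For $T'$ we obtain (10) with the same $\alpha_i,\alpha_j$, and with $B',Q',\zeta'$ in place of $B,Q,\zeta$.

*Comparison of $T$ and $T'$.* We have $n(G_T-G_{T'})=\psi_{x_{k'}}-\psi_{x_k}$. Put $G_\theta=\theta G_T+(1-\theta)G_{T'}$. Differentiation gives

$$n\,\partial_\theta\Big(\frac\Psi N\circ G_\theta^{-1}\Big)=\Big[\frac{\nabla\Psi}N(\nabla G_\theta)^{-1}(\psi_{x_k}-\psi_{x_{k'}})\Big]\circ G_\theta^{-1}.$$

Integrating over $\theta\in[0,1]$, we find that $n(R_T-R_{T'})$ converges to $(\psi_z-\psi_{z'})\circ G^{-1}$ near $\mu_*$, together with all derivatives. Also, $\mu_T-\mu_{T'}=O(1/n)$, and the third derivatives of $R_{T'}$ tend to zero. Therefore $B-B'=O(1/n)$ and

$$n(Q-Q')[\,\cdot\,]\to f_z(\cdot)\,z-f_{z'}(\cdot)\,z'.$$

In particular, $B'\zeta'=B\zeta'+o(1/n)$. Subtract the two versions of (10), multiply by $n$, and take the exterior product with $Bx_i\wedge Bx_j$. The left-hand side tends to $\Omega(x,\tilde x,z,z')$ and the right-hand side to zero. This is a contradiction. ∎

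### 3.1 Guaranteed Improvement in Expectation

Let $\eta(x)=P(Y=1\mid X=x)$. Under (A), define

$$r(x)=\eta(x)-\sigma(w_*^\top x),\qquad\Sigma=\mathbb E\big[r(X)^2XX^\top\big],\qquad\Gamma=\frac\kappa2\operatorname{tr}(H^{-1}\Sigma).$$

The constant $\Gamma$ is positive exactly when the logistic model is misspecified.

**Theorem 1.** *For every $\lambda>0$, the estimator (6) has the following properties.*

1. *For every distribution $P$ and all $L,U\ge1$, we have $\mathbb E\,D(\hat w)\le0$.*
2. *If $d\ge3$, $L,U\ge2$ and $X$ has a density, then $\mathbb E\,D(\hat w)<0$.*
3. *Under (A), $\ \limsup\mathbb E\,D(\hat w)\le-\Gamma$.*

*The first two properties also hold for $w_I+u^{\rm R}$.*

*Proof.* The first two properties follow by integrating Lemmas 1 and 4 over the data and applying Lemma 2. For the third, we may assume $\Gamma>0$.

*Step 1: all labellings in $\mathcal Y(J)$ resemble $P$.* Write $\langle\cdot\rangle$ for the average over $j=1,\dots,N$. We claim that the following limits hold in probability, uniformly over $y'\in\mathcal Y(J)$:

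- **(a)** $w_J\to w_*$, and the empirical distribution of the pairs $(x_j,y_j')$ converges to $P$;
- **(b)** $\langle r_jx_j\rangle\to0$ and $\langle r_j^2x_jx_j^\top\rangle\to\Sigma$;
- **(c)** $\big\langle(y_j'-\sigma(w_*^\top x_j))\,r_jx_jx_j^\top\big\rangle\to\Sigma$.

The pilot is an i.i.d. sample, independent of the other objects, so $w_J\to w_*$. A histogram regression estimate is consistent in expected squared error if the cells meeting any fixed ball have vanishing diameters and number $o(m)$ [8, Theorem 4.2]. Hence $\langle(r_j-r(x_j))^2\rangle\to0$. The law of large numbers and the identity $\mathbb E[r(X)X]=0$ give (b).

Since $K$ is polylogarithmic in $N$, the definition of $\mathcal Y(J)$ gives

$$\sum_\Pi\Big|\langle y_j'\mathbf 1_\Pi(x_j)\rangle-\mathbb E[Y\mathbf 1_\Pi(X)]\Big|\le K\tau+O_P(K/\sqrt m)\to0 .$$

On the support of $X$, any continuous $f$ is uniformly approximated by functions that are constant on cells. It follows that $\langle y_j'f(x_j)\rangle\to\mathbb E[\eta f]$ and $\langle y_j'\hat\eta(x_j)f(x_j)\rangle\to\mathbb E[\eta^2f]$. These limits give the rest of (a), and (c).

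*Step 2: the conditional contrast.* Fix any deterministic sequence of features, pilots and labellings $y'$ that satisfies (a)–(c). We show that $\delta(y',J)\to-\Gamma$. In this step the labels are $y'$, and the only randomness is the simple random sample $I\setminus J$.

By Hoeffding's inequality, the empirical distribution on $I$ leaves any fixed neighbourhood of $P$ with exponentially small probability. So the event $\|w_I-w_*\|>\varepsilon$ has exponentially small probability for each $\varepsilon>0$.

Let $a_j,\tilde a_j$ be uniformly bounded vectors that do not depend on $I$. The mean of $\sum_j\xi_ja_j$ is $O(m)=o(\sqrt N)$. The covariance of two sums over $I\setminus J$ equals $(L-m)U/(N-m-1)$ times the empirical covariance outside $J$. Therefore, uniformly in such vectors,

$$\frac1N\,\mathbb E_I\Big[\Big(\sum_j\xi_ja_j\Big)\Big(\sum_j\xi_j\tilde a_j\Big)^{\!\top}\,\Big|\,J\Big]=\kappa\Big(\langle a_j\tilde a_j^\top\rangle-\langle a_j\rangle\langle\tilde a_j\rangle^\top\Big)+o(1). \tag{11}$$

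Define

$$W=\sum_j\xi_jr_jx_j,\qquad Z(w)=\sum_j\xi_j\big(y_j'-\sigma(w^\top x_j)\big)x_j.$$

Then $u^{\rm C}=(H^{-1}+o(1))W/N$. By Hoeffding's inequality, $W/\sqrt N$ has bounded moments of every order.

We have $\chi\to1$ in probability. Indeed, $\beta=O(N)$, so $\beta\|u^{\rm C}\|^2$ is bounded in probability. Also $bs=o(N)$, so with probability tending to one, all labelled sets in (5) have empirical distributions within a vanishing distance of $P$. Lemma 5, applied to the least favourable such sets, shows that (5) then holds for large $N$.

The identity $\nabla F_I(w_I)=0$ gives

$$-\nabla F(w_I)=Z(w_I)+(U/L)\lambda w_I.$$

On the unit ball around $w_*$, Sobolev's inequality bounds $\sup\|\nabla Z\|^2$ by a constant times the sum of the squared $L^2$-norms of the derivatives of $Z$ up to order $d+1$. By (11), this sum has expectation $O(N)$. Split according to whether $\|w_I-w_*\|\le\varepsilon$, and use that $Z$ and $w_I$ are always $O(N)$. The mean square of $\nabla F(w_I)+Z(w_*)$ is then $O(\varepsilon^2N)+O(1)$ for every $\varepsilon\in(0,1)$. Hence it is $o(N)$.

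By Taylor's theorem, for an intermediate point $\tilde w$,

$$D(w_I+u^{\rm C})=\nabla F(w_I)^\top u^{\rm C}+\tfrac12(u^{\rm C})^\top\nabla^2F(\tilde w)\,u^{\rm C}.$$

The matrix $\nabla^2F(\tilde w)/N$ is bounded and tends to $H$ in probability. By Hölder's inequality, both terms are bounded in $L^{4/3}$, so the factor $\chi$ does not affect their limiting expectations. Using (11) and (a)–(c), we conclude that

$$\begin{aligned}
\delta(y',J)&=\frac1N\,\mathbb E_I\Big[-Z(w_*)^\top H^{-1}W+\tfrac12W^\top H^{-1}W\,\Big|\,J\Big]+o(1)\\
&\to-\kappa\operatorname{tr}(H^{-1}\Sigma)+\tfrac\kappa2\operatorname{tr}(H^{-1}\Sigma)=-\Gamma .
\end{aligned}$$

*Step 3: conclusion.* Step 2 applies to every sequence satisfying (a)–(c). By Step 1, $\delta(y',J)\to-\Gamma$ in probability, uniformly over $y'\in\mathcal Y(J)$. So, with probability tending to one, $\omega=1$ and $y\in\mathcal Y(J)$. Hence $\omega\,\delta(y,J)\to-\Gamma$ in probability.

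Apply (8) to the positive part and Fatou's lemma to the negative part. This gives $\limsup\mathbb E[\omega\,\delta(y,J)]\le-\Gamma$. The first term of (7) is nonpositive, which completes the proof. ∎

To interpret $\Gamma$, recall the standard expansion of the supervised excess loss $F(w_I)-\min F$. Its limiting distribution has mean

$$\frac\kappa2\operatorname{tr}\Big(H^{-1}\,\mathbb E\big[\eta(X)(1-\eta(X))XX^\top\big]\Big)+\Gamma .$$

The first term is due to label noise and the second to misspecification. Our estimator gains the whole second term.

### 3.2 Computation

The step $u^{\rm R}$ requires $2L(U+1)$ logistic fits and $L$ convex minimizations in $\mathbb R^d$. Safety and strict improvement thus need only polynomially many convex problems. The two tests in (6) are finite computations, but as written they enumerate labellings, and their thresholds are very conservative. The third part of Theorem 1 establishes what is statistically possible and does not provide a fast algorithm.

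## 4 Support Vector Machines

The impossibility result of [13] treats the logistic and hinge losses alike. In expectation they differ. In this section, define $F_S$, $w_S$ and $D$ with the hinge loss $\big(1-(2y-1)w^\top x\big)_+$.

**Theorem 2.** *Fix a distribution of $X$ with $\|X\|^2\le\lambda/L$ almost surely. Suppose that a semi-supervised estimator $w$ satisfies $\mathbb E\,D(w)\le0$ for every $P$ with this marginal. Then $w=w_I$ almost surely under every such $P$.*

*Proof.* The optimality condition writes $\lambda w_I$ as a combination of the labelled features with coefficients in $[-1,1]$. Hence $|w_I^\top x_j|\le1$ for all $j$.

Let $P_0$ have the given marginal and independent, uniformly random labels. Under $P_0$, the expected hinge loss of a score $t$ on an unlabelled object is $\frac12(1-t)_++\frac12(1+t)_+$. This is at least $1$, with equality for $|t|\le1$. Conditioning on what the learner sees, and using strong convexity, we obtain

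$$0\ \ge\ \mathbb E\,D(w)\ \ge\ \mathbb E\big[F_I(w)-F_I(w_I)\big]\ \ge\ \tfrac\lambda2\,\mathbb E\|w-w_I\|^2 .$$

So $w=w_I$ almost surely under $P_0$. Every $P$ with the same marginal is absolutely continuous with respect to $P_0$. ∎

The marginal may have a density, so no estimator satisfies the first two parts of Theorem 1 for the hinge loss. Theorem 2 does not exclude improvements under other marginals.

## 5 Discussion

The contrast includes the labelled objects, but the improvement does not come from them. Since $w_I$ minimizes $F_I$, the difference in logistic loss on the unlabelled objects alone is at most $D(\hat w)$. All three bounds of Theorem 1 therefore hold for that difference as well.

This also gives a guarantee on unseen data. Append a fresh test object to the unlabelled sample, shuffle, and predict with $\hat w$. By symmetry, the expected test loss is at most that of supervised logistic regression, for every $P$. The weight vector then depends on the test object. We leave open whether a single weight vector, computed from finitely many unlabelled objects, can achieve the same improvement.

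### 5.1 Related Work

The closest work is that of Krijthe and Loog [13], from which we take the question and the criterion. Maximizing a contrast with the supervised solution over labellings, as our second test does, is due to Loog [15]. Kouw and Loog [12] apply it under domain shift. Both obtain strict improvements for discriminant analysis on the given data, which [13] rules out for logistic regression. Li and Zhou [14] obtain safety for support vector machines under a low-density assumption.

Sokolovska et al. [20] showed that a known marginal reduces the asymptotic variance of misspecified logistic regression. Kawakita and Kanamori [11] treat finite unlabelled samples, and $\Gamma$ corresponds to their optimal variance reduction. Debiased risk estimation [19] and prediction-powered inference [2] also give asymptotic guarantees for the fitted parameters. Mani et al. [16] show, for mean estimation, that the latter can be harmful in finite samples. Our step $u^{\rm C}$ is a standard correction of this type, going back to difference estimators in survey sampling [5]. What is new is that it can be made exactly safe.

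Brown's ancillarity paradox [4] is an early example of improvement obtained by averaging over the design, in Gaussian linear regression. Averaging over which objects are labelled is familiar from the one-inclusion algorithm [9]. Lemma 1 is an instance of the separation argument that turns the absence of a common prior into a profitable trade [18]. Bousquet et al. [3] also pay for a test's errors with a guaranteed gain. They create that gain by adding noise to the learner, whereas our baseline is left unchanged. Condition (5) resembles propose-test-release [7], and Lemma 3 is the usual passage from a spectral gap to expansion [1].

## 6 Conclusion

Unlabelled data can improve logistic regression in expectation without harming it under any distribution or at any sample size. The improvement is strict for continuous features in three or more dimensions, and it is compatible with the full first-order gain of asymptotic methods. The support vector machine admits no strict guarantee of the same generality.
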